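\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{On Pooling versus Fixed Separation for LRU Caching:\\ A Minkowski Inequality for Miss Ratio Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Should several request flows share one LRU cache, or should each receive a fraction of it? For disjoint flows and large caches, existing theory favors separation with fractions tuned to the cache size $x$, and Zipf popularities give a tie. We show that the comparison reverses when the fractions are held fixed and whole miss ratio curves are compared. Consider independent flows of unit-size items, each following the independent reference model or the LRU stack model. For $0\le\beta\le1$, the area under the pooled curve, weighted by $x^{\beta-1}$, is at most the area under the curve of any fixed separation. This inequality is exact. It allows any popularities, any overlap, and any stationary interleaving that is independent of the requested items.

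For independent stationary per-item request streams, with bounded item sizes and misses counted in bytes, the inequality holds for $0<\beta\le2$ up to an offset of at most two largest items per cache. It fails for every $\beta>2$. In that model, no fixed separation with a regularly varying miss ratio beats pooling by a constant factor at all large sizes. Finally, for arbitrary traces of unit-size items and separation retuned at every size, the worst-case ratio of the areas is exactly $(1+1/\beta)^\beta$ for $0<\beta\le1$ and $1+\beta$ for $\beta\ge1$.
\end{abstract}

\section{Introduction}

When several flows of requests use a Least Recently Used (LRU) cache of size $x$, the operator can let them compete for the whole space (pooling) or give flow $k$ its own LRU list of size $u_kx$ (separation). Tan, Quan, Ji and Shroff~\cite{tan} asked which design misses less. For disjoint Zipf flows with exponents above one and a common item size, they proved that pooling asymptotically matches the best fractions $u=(u_k)$ without any tuning. They attributed this to the self-organization of LRU.

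Their proof computes both miss ratios from Zipf's law, so it does not say what self-organization guarantees for other workloads. This paper finds a distribution-free inequality in favor of pooling, of which the Zipf tie is an equality case.

\subsection{Background and current practice}

Large key-value systems divide memory among applications~\cite{facebook}, and multi-tenant services have used static allocations~\cite{memshare}. A workload is usually summarized by its \emph{miss ratio curve}, the miss ratio as a function of the cache size. Pooling has one such curve, $P_p(x)$. Each choice of fractions has another, $P_u(x)$. Fractions chosen for one amount of memory may remain in force when that amount changes, so we compare the two curves as a whole.

\subsection{The puzzle of fixed fractions}

\noindent{\bf Case 1: A tie.} For the Zipf flows above, $P_p(x)/P_u(x)\to1$ when the exponents agree and $u$ is optimal~\cite{tan}.

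\smallskip
\noindent{\bf Case 2: Separation wins.} Take two disjoint Poisson flows of equal rate. The first always requests one item, and the second chooses uniformly among three. With $u=(1/2,1/2)$ we have $P_u(2)=1/3<2/5=P_p(2)$. This is typical. For disjoint catalogs, separation tuned to $x$ is at least as good as pooling in a large-system limit~\cite{dehghan}.

\smallskip
\noindent{\bf Case 3: The same separation loses.} With the same flows and fractions, $P_u(4)=1/6>0=P_p(4)$.

\smallskip
We show that the loss in Case~3 is forced. For independent references, whatever fixed fractions gain at some cache sizes they must give back at others, whether size is measured on a linear or a logarithmic axis.

\subsection{Summary of contributions}

\noindent(1) For independent flows of unit-size items that follow the independent reference model (IRM) or the LRU stack model, we prove that, for all $u$,
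\[
\int_1^\infty x^{\beta-1}P_p(x)\,dx\le\int_1^\infty x^{\beta-1}P_u(x)\,dx,\qquad 0\le\beta\le1
\]
(Theorem~\ref{th:main} and Corollary~\ref{co:mink}). The number of flows, their popularities and their overlaps are arbitrary. Their rates may vary in any stationary way that is independent of the items requested. The range of $\beta$ cannot be enlarged. For $\beta=1$ and the best $u$, the inequality holds for each flow individually (Corollary~\ref{co:each}).

\smallskip
\noindent(2) For independent stationary per-item streams, with bounded sizes and misses counted in bytes, the inequality holds for $0<\beta\le2$ up to bounded offsets in capacity (Theorem~\ref{th:streams}). The threshold $2$ is sharp, even for the IRM. In the same model, $\liminf_{x\to\infty}P_p(x)/P_u(x)\le1$ whenever $P_u$ is regularly varying (Theorem~\ref{th:large}).

\smallskip
\noindent(3) For arbitrary traces of unit-size items, we find the largest factor by which retuning at every size can reduce the weighted area (Theorem~\ref{th:trace}). The bound holds even against the offline optimum. In particular, on long traces the area under the miss curve of LRU is at most twice the area under that of Belady's rule.

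\subsection{Related work}

Stone, Turek and Wolf~\cite{stone} compared the allocation produced by LRU with the optimal partition. Dehghan et al.~\cite{dehghan} and Brock et al.~\cite{brock} reduce sharing to partitioning for disjoint flows, in a large-system limit and in a footprint model, respectively. These comparisons are made at one cache size and favor separation. The closest work is~\cite{tan}. Besides the Zipf tie, it shows that two Zipf flows with a common exponent both gain from pooling when they share a class of identically ranked items. It also shows by simulation that pooling benefits from time-varying rates.

We use the classical description of a flow by its mean working-set size, or footprint~\cite{denning,fagin,che,hotl}. Jiang, Nain and Towsley~\cite{jiang} justify the resulting approximation for independent stationary streams under regularity conditions. The additivity of footprints is also classical. What we add is a convexity property of the weighted area as a function of the footprint, together with one-sided bounds that make it apply to finite caches.

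Two special cases of our inequality are familiar from move-to-front lists. When every flow is a single item, its logarithmic form is the entropy bound of Bentley et al.~\cite{bstw} and Elias~\cite{elias}, whose use of Jensen's inequality we follow. For Poisson IRM flows and $\beta=1$, it can also be derived from the quadratic formula for the mean search cost used in~\cite{chs}.

For arbitrary traces, integrating the augmentation bound of Sleator and Tarjan~\cite{st} gives the factor $(1+\beta)^{1+\beta}/\beta^\beta$, which is $4$ at $\beta=1$. Their factor $2$ for move-to-front is against list algorithms that pay for exchanges, rather than an optimal cache of each size. Young~\cite{young} studied guarantees at most cache sizes. Albers and Frascaria~\cite{albers} bound the optimum at one size in terms of LRU stack distances. Boyar, Ellen and Larsen~\cite{boyar} give tight bounds on the total stack distance of merged sequences. Our proof of Theorem~\ref{th:trace} combines a charging argument in the spirit of~\cite{st} with the inclusion property of Mattson et al.~\cite{mattson}.

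\section{Model and intuitive results}\label{s:model}

There are $M$ flows, and flow $k$ carries a share $\nu_k>0$ of the traffic. Catalogs may be finite or countable and may overlap in any way. The \emph{stack distance} of a request is the total size of the distinct items requested since the previous request for the same item, including that item. An LRU cache of size $x$ misses exactly when this distance exceeds $x$~\cite{mattson}.

Let $C$ be the stack distance of a typical request in the merged flow. Let $C_k$ be that of a typical request of flow $k$, counted within flow $k$ alone. For fractions $u_k>0$ with $\sum_ku_k=1$ and real $x>0$,
\[
P_p(x)=\Pr[C>x],\qquad P_u(x)=\sum_k\nu_k\Pr[C_k>u_kx].
\]

A \emph{weight} is a continuous function $w\ge0$ on $(0,\infty)$ that is integrable near $0$. Writing $g(y)=\int_0^yw$, we have
\begin{equation}\label{eq:area}
\int_0^\infty wP_p=\E g(C),\qquad \int_0^\infty wP_u=\sum_k\nu_k\E g(C_k/u_k).
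\end{equation}
Infinite values are allowed.

\begin{definition}
A weight is of \emph{type I} if $w>0$ and $1/w$ is concave. It is of \emph{type II} if it is nondecreasing and concave.
\end{definition}

Thus $x^{\beta-1}$ is of type I for $0<\beta\le1$ and of type II for $1\le\beta\le2$. The weights $a/(a+x)$, $a>0$, are of type I. A positive concave function $V$ on $(0,\infty)$ is nondecreasing, and $V(x)/x$ is nonincreasing. Hence, for type I, $g$ is concave and $xw(x)$ is nondecreasing.

\subsection{Two request models}

For a stationary sequence $(X_j)_{j\in\mathbb Z}$ of unit-size items, let $N(n)$ be the number of distinct items among $X_{-1},\dots,X_{-n}$.

\begin{definition}\label{def:stack}
The sequence is a \emph{stack flow} if there is a random sequence $1=r(0)\ge r(1)\ge\cdots$, tending to $0$, such that conditionally on $r$:
\begin{enumerate}
\item[(i)] the stack distance of $X_0$ exceeds $j$ with probability $r(j)$ and is independent of $(N(n))_{n\ge0}$;
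\item[(ii)] for each $n$, $N(n)$ is distributed as the state at step $n$ of the chain that starts at $0$ and moves from $j$ to $j+1$ with probability $r(j)$, staying put otherwise.
\end{enumerate}
\end{definition}

Every IRM flow, that is, every i.i.d.\ sequence with some popularity law $q$, is a stack flow. Let $\pi_1,\pi_2,\dots$ be the distinct items in the order met when reading backward from $X_{-1}$, and set $r(j)=1-q_{\pi_1}-\dots-q_{\pi_j}$. Given $\pi$, the waiting times between new items are independent and geometric with success probabilities $r(j)$. Also, $X_0$ is independent of the past.

The stationary LRU stack model~\cite{coffman}, a standard model of temporal locality in which stack distances are i.i.d., is a stack flow too. Here $r$ is the deterministic tail of the distance. Property (ii) follows by reading the window forward: once it contains $j$ distinct items, the next request is new exactly when its distance exceeds $j$.

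\medskip
\noindent{\bf Model A (arbitrary interleaving).} The flows $X^{(k)}$ are stack flows, and the pairs $(X^{(k)},r_k)$ are independent. A stationary sequence of labels $(I_n)_{n\in\mathbb Z}$, independent of these pairs, says which flow issues its next request at step $n$. We set $\nu_k=\Pr[I_0=k]$ and observe step $0$. If $I_0=k$, the current request is $X_0^{(k)}$, and the earlier requests of each flow $l$ are $X^{(l)}_{-1},X^{(l)}_{-2},\dots$. Poisson arrivals give i.i.d.\ labels. Periodic, bursty and Markov-modulated labels are also allowed.

\medskip
\noindent{\bf Model B (independent streams).} Each (flow, item) pair $i$ is requested at the points of a stationary simple point process of rate $\lambda_i>0$. These \emph{streams} are independent, and $\sum_i\lambda_i<\infty$. Item sizes are bounded, and we choose the unit so that $0<s_i\le1$. Misses are counted in bytes. That is, we scale time so that $\sum_is_i\lambda_i=1$, and the typical request belongs to stream $i$ with probability $s_i\lambda_i$.

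\medskip
The Poisson IRM of~\cite{tan} with unit sizes belongs to both models.

\subsection{Footprints}

Let $\cZ$ be the set of nondecreasing concave functions $z$ on $[0,\infty)$ with $z(0)=0$, $0<z'(0)<\infty$ and $z'(\infty)=0$, where $z'$ is the right derivative. Let $\rho_z$ be the measure on $(0,\infty)$ with $\rho_z((t,\infty))=z'(t)$. It depends linearly on $z$. For a weight $w$, define
\begin{equation}\label{eq:F}
F_T(z)=\int_0^Tw(z)\,z'^2\,dt,\qquad F(z)=F_\infty(z)=\int g(z(t))\,\rho_z(dt).
\end{equation}
The last equality is Fubini's theorem applied to $g(z(t))=\int_0^tw(z)z'$.

\medskip
\noindent{\bf Main result (informal).} \emph{The weighted area under an LRU miss ratio curve is a convex function of the footprint, for weights of either type. Pooling averages footprints, whereas fixed separation averages areas.}

\medskip
\noindent{\bf Heuristic.} Let $z_k(t)$ be the mean volume of distinct data that flow $k$ requests in a window of length $t$. In the working-set approximation, a cache of size $z_k(t)$ misses at rate $z_k'(t)$, so its weighted area is $F(z_k)$. Pooling disjoint flows then gives the area $F(\sum_kz_k)$, and separation gives $\sum_ku_kF(z_k/u_k)$. The following lemma compares the two.

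\begin{lemma}\label{le:convex}
If $w$ is of type I or II and $z_1,\dots,z_M\in\cZ$, then for all $u$ and $0<T\le\infty$,
\[
F_T\Big(\sum_kz_k\Big)\le\sum_ku_kF_T(z_k/u_k).
\]
\end{lemma}

Equality holds when all the functions $z_k/u_k$ coincide. Zipf flows with popularities $c_k/i^\alpha$, $\alpha>1$, have footprints asymptotically proportional to $(c_k\nu_kt)^{1/\alpha}$. Equality then corresponds to $u_k\propto(c_k\nu_k)^{1/\alpha}$, the optimal fractions found in~\cite{tan}.

Lemma~\ref{le:convex} and the theorems below are proved in Section~\ref{s:proofs}. The proofs do not assume the working-set approximation.

\section{Multiple competing flows}

\subsection{An exact inequality}

\begin{theorem}\label{th:main}
In Model A, for every $u$ and every weight of type I,
\begin{equation}\label{eq:main}
\int_0^\infty w(x)P_p(x)\,dx\le\int_0^\infty w(x)P_u(x)\,dx.
\end{equation}
\end{theorem}

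Optimizing over $u$ gives an inequality of Minkowski type and a chain rule.

\begin{corollary}\label{co:mink}
In Model A, for $0<\beta\le1$,
\[
\big(\E C^\beta\big)^{1/(1+\beta)}\le\sum_k\big(\nu_k\E C_k^\beta\big)^{1/(1+\beta)}.
\]
Moreover, $\int_1^\infty P_p(x)\,dx/x\le\int_1^\infty P_u(x)\,dx/x$ for every $u$. In particular,
\[
\E\log C\le\sum_k\nu_k\log(1/\nu_k)+\sum_k\nu_k\E\log C_k.
\]
\end{corollary}

\begin{proof}
For the first claim we may assume that the right side is finite. Take $g(y)=y^\beta$ and $u_k\propto(\nu_k\E C_k^\beta)^{1/(1+\beta)}$ in~\eqref{eq:area} and~\eqref{eq:main}. Next, $w=1/(a+x)$ gives $\E\log(a+C)\le\sum_k\nu_k\E\log(a+C_k/u_k)$. Since $0\le\log(a+y)-\log y\le a$ for $y\ge1$, letting $a\downarrow0$ proves the second claim. The third is the case $u=\nu$.
\end{proof}

\subsection{Item sizes and steeper weights}

The range $0\le\beta\le1$ is the largest possible in Model A (Examples~\ref{ex:one} and~\ref{ex:neg}). For independent streams, the weight may place more emphasis on large caches.

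\begin{theorem}\label{th:streams}
In Model B, for every $u$,
\begin{align}
\int_0^\infty w(x)P_p(x+2)\,dx&\le\int_0^\infty w(x)P_u(x)\,dx&&\text{if $w$ is of type II},\label{eq:typeII}\\
\int_0^\infty w(x)P_p(x+1)\,dx&\le\int_0^\infty w(x)\sum_k\nu_k\Pr[C_k>u_kx-1]\,dx&&\text{if $w$ is of type I}.\label{eq:typeI}
\end{align}
\end{theorem}

For $w=x^{\beta-1}$ with $\beta>2$, no bounded offsets suffice (Example~\ref{ex:two}). Counting bytes also matters. When requests are counted, Theorem~3 of~\cite{tan} gives separation a lasting advantage for Zipf flows with a common exponent and different item sizes.

\section{Pooling and separation}

\subsection{Self-organization in large caches}

The criterion in~\cite{tan} is the ratio of the miss ratios as $x\to\infty$. Under that criterion the threshold $\beta=2$ plays no role.

\begin{theorem}\label{th:large}
In Model B, fix $u$ and suppose that $P_u$ is positive and heavy-tailed, in the sense that $\log P_u(x)=o(x)$. Then, for every $\epsilon>0$,
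\[
\liminf_{x\to\infty}\frac{P_p((1+\epsilon)x)}{P_u(x)}\le1.
\]
If $P_u$ is regularly varying, the same holds with $\epsilon=0$.
\end{theorem}

\subsection{Impacts on individual flows}

An aggregate gain could conceal a loss for one flow. For the unweighted area and the best fixed fractions, this does not happen.

\begin{corollary}\label{co:each}
In Model A, suppose that every $\E C_k$ is finite. Let $u_k^*\propto\sqrt{\nu_k\E C_k}$ be the fractions that minimize $\int_0^\infty P_u$. Then, for every flow $k$,
\[
\int_0^\infty\Pr[C>x\mid I_0=k]\,dx\le\int_0^\infty\Pr[C_k>u_k^*x]\,dx.
\]
\end{corollary}

This is an area version of the ``good region'' result of~\cite[Corollary~5]{tan}, for any number of flows, any popularities and any overlap. It is proved in Section~\ref{ss:mainproof}.

\subsection{Overlapped items and hybrid schemes}

Since overlap is unrestricted, Theorem~\ref{th:main} covers more than separation by flow. In the Poisson IRM with unit sizes, route each request independently to one of several LRU lists, with probabilities that depend on its flow and its item. The (list, item) pairs are i.i.d. Hence the lists see independent IRM flows with i.i.d.\ labels, and~\eqref{eq:main} applies whenever the routing rule and the fractions do not depend on $x$. This includes grouping flows into several pools, hashing items to servers, and reserving a list for shared items as in~\cite{dehghan}.

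\subsection{The value of retuning}

We now drop all stochastic assumptions and let the competitor change with the cache size. Consider a finite trace on $n$ unit-size items, with caches that start empty. Let $L(h)$ be the number of misses of a pooled LRU cache with $h$ slots. Let $A(h)$ be that of any scheme with $h$ slots that loads an item only when it is requested. The scheme may know the future, may decline to store an item, and may be different for each $h$. Every separation is such a scheme. Put
\[
S_\beta(A)=\sum_{h=0}^{n-1}\big((h+1)^\beta-h^\beta\big)A(h)=\beta\int_0^nx^{\beta-1}A(\lfloor x\rfloor)\,dx.
\]

\begin{theorem}\label{th:trace}
For every such trace, every such $A$ and every $\beta>0$,
\[
S_\beta(L)\le K_\beta S_\beta(A)+n^{1+\beta},\qquad
K_\beta=\begin{cases}(1+1/\beta)^\beta,&\beta\le1,\\ 1+\beta,&\beta\ge1.\end{cases}
\]
If the number of flows is unrestricted, $K_\beta$ cannot be reduced, even when $A(h)$ is the best static separation of $h$ slots and the additive term is any function of $n$. For $\beta\ge1$, it cannot be reduced even against equal fixed fractions.
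\end{theorem}

The last statement shows that Theorem~\ref{th:main} needs some assumption on the flows.

\subsection{Engineering implications}

If the memory size and the workload are known and stable, separation can pay, as in Case~2. If fractions are set once for a wide range of memory sizes, a measurement at one size can mislead. For workloads that fit Model A, a gain seen there is repaid elsewhere on the curve, however carefully the fractions were chosen. A lower area then requires fractions that change with the size or over time, and Theorem~\ref{th:trace} limits what such changes can achieve.

\section{Extremal examples}\label{s:examples}

All examples use disjoint catalogs, unit sizes and $w(x)=x^{\beta-1}$. The first three have $u=(1/2,1/2)$.

\begin{example}[Poisson IRM flows, $\beta>2$]\label{ex:two}
Let $e_p(t)=1-e^{-pt}$. For $0<\epsilon<1<\ell$ and $\delta>0$, put
\[
b=e_\epsilon/\epsilon,\qquad z_1=b+\delta e_1,\qquad z_2=b+\delta e_\ell,\qquad \bar z=(z_1+z_2)/2.
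\]
For $p\in\{1,\ell\}$, both $e_p/b$ and $e_p'/b'$ are bounded by $p$, so we may expand in $\delta$ under the integral in~\eqref{eq:F}. With $h=e^{-t}-e^{-\ell t}$, this gives $F(z_1)+F(z_2)-2F(\bar z)=\delta^2Q/4+O(\delta^3)$, where
\[
Q=\int_0^\infty\Big(2b^{\beta-1}h'^2+4(\beta-1)b^{\beta-2}b'hh'+(\beta-1)(\beta-2)b^{\beta-3}b'^2h^2\Big)dt.
\]
As $\epsilon\to0$ we have $b\to t$ and $b'\to1$, with $e_1\le b\le t$ and $b'\le1$. Dominated convergence and gamma integrals yield
\[
Q\to-\Gamma(\beta)\left(2^{1-\beta}(1+\ell^{2-\beta})-\frac{2(1+\ell^2)}{(1+\ell)^\beta}\right).
\]
This is negative for large $\ell$, since $\beta>2$. Fix such an $\ell$, then small rational $\epsilon$ and $\delta$, so that $F(z_1)+F(z_2)<2F(\bar z)$.

Give each flow $n/\epsilon$ items of rate $\epsilon$. Add $n\delta$ items of rate $1$ to flow~1 and $n\delta$ items of rate $\ell$ to flow~2, and let $n\to\infty$ through values that make these counts integers. The joint law of the flow $k$ and the reuse time $t$ of a typical request is proportional to $\rho_{z_k}(dt)$. Given $(k,t)$, the bounded variables $C_k/n$ and $C/n$ converge in probability to $z_k(t)$ and $2\bar z(t)$. By~\eqref{eq:area} and~\eqref{eq:F},
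\[
\frac{\int wP_p}{\int wP_u}\to\frac{2F(\bar z)}{F(z_1)+F(z_2)}>1.
\]
Bounded offsets in the cache sizes do not change this limit.
\end{example}

\begin{example}[Model A, $\beta>1$]\label{ex:one}
Let each flow follow the LRU stack model on $2n$ items, with distance $n$ with probability $\epsilon$ and $2n$ otherwise. Put $c=1+1/(1-\epsilon)$. The flows alternate in blocks of $\lfloor cn\rfloor$ requests, with a uniform phase. As $n\to\infty$, a block contains $(2-o(1))n$ distinct items with high probability.

A request with own distance $2n$ refers back $(c+o(1))n$ steps of its flow. With high probability this spans a block of the other flow, so $C/n\to4$. A request with own distance $n$ refers back exactly $n$ steps. It has $C/n\to3$ with limiting probability $1/c$, and $C/n=1$ otherwise. Hence
\[
n^{-\beta}\big(\E C^\beta-\E(2C_1)^\beta\big)\to\epsilon\big(3^\beta/c+1-1/c-2^\beta\big).
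\]
As $\epsilon\to0$, the factor in parentheses tends to $(3^\beta+1)/2-2^\beta>0$. So~\eqref{eq:main} fails for small $\epsilon$ and large $n$.
\end{example}

\begin{example}[Poisson IRM flows, $\beta<0$]\label{ex:neg}
For areas over $[1,\infty)$, the inequality would read $\E C^\beta\ge\sum_k\nu_k\E(2C_k)^\beta$. Let flow~1 be a single item and flow~2 be uniform on $n$ items. As $n\to\infty$, the two sides tend to $\nu_1\E G^\beta$ and $\nu_12^\beta$, where $G$ is geometric with mean $1/\nu_1$. The inequality fails for small $\nu_1$.
\end{example}

\begin{example}[Sharpness of $K_\beta$ for $\beta\ge1$]\label{ex:burst}
Let $M$ flows with $m$ items each take turns. In its turn, a flow requests all its items in the reverse of their order in its previous turn. After the first round, the $j$th request of a turn has own distance $j$ and pooled distance $(M-1)m+j$. So a turn contributes $\sum_{j\le m}(Mj)^\beta$ to $S_\beta(A)$ under equal fractions, and at least $m((M-1)m)^\beta$ to $S_\beta(L)$. The ratio of these two quantities tends to $1+\beta$ as $m,M\to\infty$. Taking many rounds makes any additive term negligible.
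\end{example}

\begin{example}[Sharpness of $K_\beta$ for $0<\beta\le1$]\label{ex:periodic}
Make each item $i\le n$ its own flow, requested periodically with period $i^{1+\beta}$ and an independent uniform phase. At size $h$, give one slot to each of the flows $1,\dots,h$. Then $S_\beta(A)$ grows at rate $\sum_ii^{-1-\beta}i^\beta\sim\log n$ per unit time.

The pooled distance $D_i$ of a request for $i$ is $1$ plus a sum of independent Bernoulli variables with means $\min\{1,(i/j)^{1+\beta}\}$, $j\ne i$. Uniformly for $\log n\le i\le n/\log n$, its mean is $(1+1/\beta+o(1))i$, and its variance is at most its mean. Thus $\E S_\beta(L)$ grows at rate
\[
\sum_ii^{-1-\beta}\E D_i^\beta\ge\big((1+1/\beta)^\beta-o(1)\big)\log n.
\]
A smaller constant valid for all traces would contradict this after taking expectations over a long interval.
\end{example}

\section{Conclusion}

The self-organization of LRU has a form that does not depend on Zipf's law. For independent IRM or stack-model flows of unit-size items, pooling has no larger area than any fixed separation, for all power weights from the logarithmic to the linear. This does not order the two designs at a given size, and Case~2 shows that it cannot. We have not determined whether the offsets in Theorem~\ref{th:streams} can be removed, or the best constant against fixed fractions on arbitrary traces when $\beta<1$.

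\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{le:convex}}

Write $z=\sum_kz_k=\sum_ku_k(z_k/u_k)$.

Let $w$ be of type I and put $V=1/w$. For $t>0$, the Cauchy--Schwarz inequality and the concavity of $V$ give
\[
z'^2\le\Big(\sum_k\frac{z_k'^2}{u_kV(z_k/u_k)}\Big)\Big(\sum_ku_kV(z_k/u_k)\Big)\le V(z)\sum_ku_k\,w(z_k/u_k)\,(z_k'/u_k)^2.
\]
Divide by $V(z)$ and integrate over $(0,T)$.

Let $w$ be of type II. By monotone convergence, it suffices to show that $F_T$ is convex on $\cZ$ for finite $T$. We may assume that $w$ is smooth on $[0,\infty)$. Indeed, if $\kappa$ is a smooth probability density supported in $(0,1)$, the weights $\int w(x+\epsilon s)\kappa(s)\,ds$ are smooth, are of type II, and converge to $w$ uniformly on bounded sets.

Take $y_0,y_1\in\cZ$, and put $h=y_1-y_0$ and $y=y_0+\theta h\in\cZ$ for $0\le\theta\le1$. Let $H=w'(y)h^2$. Then $H$ is nonnegative and Lipschitz on $[0,T]$, with $H(0)=0$. Differentiating under the integral,
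\begin{align*}
\frac{d^2}{d\theta^2}F_T(y)&=\int_0^T\big(2w(y)h'^2+4w'(y)y'hh'+w''(y)y'^2h^2\big)dt\\
&=\int_0^T\big(2w(y)h'^2-w''(y)y'^2h^2\big)dt+2\int_0^Ty'H'\,dt.
\end{align*}
The first integral is nonnegative because $w''\le0$. By Fubini's theorem, $\int_0^Ty'H'\,dt=\int H(\min\{t,T\})\,\rho_y(dt)\ge0$. \qed

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:each}}\label{ss:mainproof}

Condition throughout on $r=(r_1,\dots,r_M)$, and write $\E_r$ for the conditional expectation. The flows and the labels remain independent.

\smallskip
\noindent{\bf Step 1: Footprints.} Let $J_k=\inf\{j:r_k(j)=0\}\le\infty$, and put $\tau_k(j)=\sum_{i<j}1/r_k(i)$ for integers $0\le j\le J_k$. Let $y_k$ be the piecewise linear function with $y_k(\tau_k(j))=j$, constant after $\tau_k(J_k)$ if $J_k<\infty$. Its successive slopes are $r_k(0),r_k(1),\dots$, so $y_k\in\cZ$. Define
\[
z_k(t)=y_k(\nu_kt),\qquad z=\sum_kz_k,\qquad t_{k,j}=\tau_k(j)/\nu_k.
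\]
Then $z_k(t_{k,j})=j$, and $\rho_{z_k}$ consists of atoms at the points $t_{k,j}$, $j\ge1$, with masses
\begin{equation}\label{eq:atoms}
\nu_k\big(r_k(j-1)-r_k(j)\big)=\nu_k\Pr[C_k=j\mid r].
\end{equation}
By~\eqref{eq:F}, the area under separation is given exactly by these footprints:
\begin{equation}\label{eq:sep}
u_kF(z_k/u_k)=\nu_k\E_rg(C_k/u_k).
\end{equation}

\smallskip
\noindent{\bf Step 2: Three mean values.} Let $\sigma$ be the least $n\ge1$ with $X^{(k)}_{-n}=X^{(k)}_0$. On $\{C_k=j\}$, it is the least $n$ with $N_k(n)\ge j$. By Definition~\ref{def:stack}, its mean is the mean time for the chain in (ii) to reach $j$:
\begin{equation}\label{eq:sigma}
\E_r[\sigma\mid C_k=j]=\sum_{n\ge0}\Pr[N_k(n)<j\mid r]=\tau_k(j).
\end{equation}

Each step of the chain of flow $l$ increases $\tau_l$ by at most $1$ in expectation. Hence $\E_r\tau_l(N_l(n))\le n$, and Jensen's inequality gives
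\begin{equation}\label{eq:count}
\E_rN_l(n)=\E_r\,y_l\big(\tau_l(N_l(n))\big)\le y_l(n).
\end{equation}

For $l\ne k$ and an integer $s\ge1$, let $\Lambda_l(s)$ count the labels $l$ between the $s$th most recent label $k$ before step $0$ and step $0$. By stationarity,
\begin{align}
\nu_k\E[\Lambda_l(s)\mid I_0=k]
&=\sum_{m\ge1}\Pr[I_{-m}=l,\ I_0=k,\ \text{fewer than $s$ labels $k$ in }(-m,0)]\notag\\
&=\sum_{m\ge1}\Pr[I_0=l,\ I_m=k,\ \text{fewer than $s$ labels $k$ in }(0,m)]\le s\nu_l.\label{eq:labels}
\end{align}
The inequality holds because at most $s$ values of $m$ qualify on any sample path.

\smallskip
\noindent{\bf Step 3: The pooled distance.} On $\{I_0=k\}$,
\[
C\le C_k+\sum_{l\ne k}N_l(\Lambda_l(\sigma)).
\]
Indeed, overlap can only make the previous request for the item more recent, or cause an item to be counted several times on the right.

Condition on $I_0=k$ and $C_k=j$. Flow $l$ is independent of $\Lambda_l(\sigma)$, and $\sigma$ is independent of the labels. By~\eqref{eq:sigma} and~\eqref{eq:labels}, $\Lambda_l(\sigma)$ has mean at most $\nu_lt_{k,j}$. By~\eqref{eq:count} and the concavity of $y_l$, $N_l(\Lambda_l(\sigma))$ has mean at most $z_l(t_{k,j})$. Since $j=z_k(t_{k,j})$, we obtain
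\begin{equation}\label{eq:key}
\E_r[C\mid I_0=k,\ C_k=j]\le z(t_{k,j}).
\end{equation}
The function $g$ is increasing and concave. Therefore~\eqref{eq:key}, \eqref{eq:atoms}, Lemma~\ref{le:convex} and~\eqref{eq:sep} give
\[
\E_rg(C)\le\sum_k\int g(z)\,d\rho_{z_k}=F(z)\le\sum_ku_kF(z_k/u_k)=\sum_k\nu_k\E_rg(C_k/u_k).
\]
Averaging over $r$ proves Theorem~\ref{th:main}.

\smallskip
For Corollary~\ref{co:each}, let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. By~\eqref{eq:atoms} and~\eqref{eq:F} with $w=1$, we have $\|z_k'\|^2=\nu_k\E_rC_k$. By~\eqref{eq:key},
\[
\nu_k\E_r[C\mid I_0=k]\le\int z\,d\rho_{z_k}=\int_0^\infty z'z_k'\,dt\le\|z_k'\|\sum_l\|z_l'\|.
\]
Average over $r$ and apply the Cauchy--Schwarz inequality again. This yields
\[
\nu_k\E[C\mid I_0=k]\le\sqrt{\nu_k\E C_k}\,\sum_l\sqrt{\nu_l\E C_l}=\nu_k\E C_k/u_k^*,
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{th:streams}}\label{ss:streams}

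Let $G_i$ be the Palm distribution of the time between consecutive requests of stream $i$. By the standard inversion formula~\cite{baccelli}, stream $i$ has a request in a given window of length $t$ with probability
\[
a_i(t)=\lambda_i\int_0^t(1-G_i(s))\,ds.
\]
Let $z_k$ be the sum of $s_ia_i$ over the streams of flow $k$, and let $z=\sum_kz_k$. Then $z_k\in\cZ$, and $\rho_{z_k}(dt)$ is the sum of $s_i\lambda_iG_i(dt)$ over those streams. So $\rho_{z_k}(dt)$ is the probability that the typical request comes from flow $k$ and that its stream was last requested a time $t$ earlier.

Condition on this stream $i$ and time $t$. The indicators $B_j$, $j\ne i$, that stream $j$ has a request in the window are independent with means $a_j(t)$. Put $Z=\sum_{j\ne i}s_jB_j$ and $B_i=1$. With conditional expectations understood,
\begin{equation}\label{eq:bern}
C\le1+Z,\qquad\E Z\le z(t),\qquad C_k=\sum_{j\text{ in flow }k}s_jB_j,\qquad\E C_k\ge z_k(t).
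\end{equation}

\smallskip
\noindent{\bf Type II.} The function $f(y)=g(y)/y=\int_0^1w(\theta y)\,d\theta$, extended continuously to $0$, is nonnegative, nondecreasing and concave. On $\{B_j=1\}$ we have $(Z-1)^+\le Z-s_jB_j$, and $Z-s_jB_j$ is independent of $B_j$. Thus
\[
\E g((C-2)^+)\le\E\big[Zf((Z-1)^+)\big]\le\sum_{j\ne i}s_ja_j(t)\,\E f(Z-s_jB_j)\le\E Z\,f(\E Z)\le g(z(t)).
\]
Since $g$ is convex, we also have $\E g(C_k/u_k)\ge g(z_k(t)/u_k)$. Now remove the conditioning. The left side of~\eqref{eq:typeII} is at most $F(z)$, and the right side is at least $\sum_ku_kF(z_k/u_k)$. Lemma~\ref{le:convex} proves~\eqref{eq:typeII}.

\smallskip
\noindent{\bf Type I.} Condition again on $(i,t)$. Concavity gives $\E g((C-1)^+)\le g(z(t))$. For the separated side, independence and $s_j\le1$ give
\[
1=\sum_{j\text{ in flow }k}\E\frac{s_jB_j}{C_k}=\sum_{j\text{ in flow }k}s_j\,\E B_j\;\E\frac1{s_j+(C_k-s_jB_j)}\ge\E C_k\;\E\frac1{1+C_k}.
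\]
The function $v\mapsto g(1/(u_kv))$ has derivative $-u_ky^2w(y)$, where $y=1/(u_kv)$. It is therefore decreasing and convex. Jensen's inequality at $v=1/(1+C_k)$ yields
\[
\E g((1+C_k)/u_k)\ge g(\E C_k/u_k)\ge g(z_k(t)/u_k).
\]
Removing the conditioning and applying Lemma~\ref{le:convex} proves~\eqref{eq:typeI}. \qed

\subsection{Proof of Theorem~\ref{th:large}}

Keep the footprints of Section~\ref{ss:streams}, and now put $y_k=z_k/u_k$, so that $z=\sum_ku_ky_k$. Define
\[
\varphi(x)=\rho_z\{t:z(t)>x\},\qquad\psi_k(x)=\rho_{y_k}\{t:y_k(t)>x\},\qquad\psi=\sum_ku_k\psi_k.
\]
These functions are nonincreasing and tend to $0$, and $\varphi,\psi\le1$. Also $\varphi(z(t))=z'(t)$ and $\psi_k(y_k(t))=y_k'(t)$. Hence
\begin{equation}\label{eq:change}
F_T(z)=\int_0^{z(T)}w\varphi,\qquad F_T(y_k)=\int_0^{y_k(T)}w\psi_k.
\end{equation}

\smallskip
\noindent{\bf Step 1: Reduction to footprints.} Let $(1+\eta)^3=1+\epsilon$. The sums in~\eqref{eq:bern} have independent terms in $[0,1]$. Chernoff's bounds give a $c>0$ such that, for large $x$,
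\[
P_p((1+\eta)x)\le\varphi(x)+e^{-cx},\qquad P_u(x)\ge(1-e^{-cx})\,\psi((1+\eta)x).
\]
Suppose that the first claim of the theorem fails. Since $e^{-cx}=o(P_u(x))$, it follows that $\varphi$ is everywhere positive, and that for some $\delta,x_0>0$,
\begin{equation}\label{eq:contra}
\varphi(x)\ge\varphi((1+\eta)x)\ge(1+\delta)\psi(x),\qquad x\ge x_0.
\end{equation}
In particular, $z$ is unbounded.

\smallskip
\noindent{\bf Step 2: $\psi$ is integrable.} Let $\underline u=\min_ku_k$, $w=a/(a+x)$ and $X=z(T)\ge x_0$. Since $y_k\le z/\underline u$, Lemma~\ref{le:convex} and~\eqref{eq:change} give
\[
\int_0^Xw\varphi\le\int_0^{X/\underline u}w\psi\le\int_0^Xw\psi+a\,\psi(X)\log(1/\underline u).
\]
By~\eqref{eq:contra}, $\delta\int_{x_0}^Xw\psi\le x_0+a\psi(X)\log(1/\underline u)$. Letting $X\to\infty$ and then $a\to\infty$ shows that $\int_{x_0}^\infty\psi\le x_0/\delta$.

\smallskip
\noindent{\bf Step 3: The scaled footprints stay close.} Since $z'^2\le\sum_ku_ky_k'^2$, we have, for $X=z(T)\ge x_0$,
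\[
\int_X^\infty\psi\le\int_X^\infty\varphi=\int_T^\infty z'^2\,dt\le\sum_ku_k\int_{y_k(T)}^\infty\psi_k.
\]
Subtract the left side, which is finite. Each $\psi_k$ is nonincreasing, so with signed integrals,
\[
0\le\sum_ku_k\int_{y_k(T)}^{z(T)}\psi_k\le\sum_ku_k\,y_k'(T)\big(z(T)-y_k(T)\big)=-\tfrac12W'(T),
\]
where $W=\sum_ku_k(y_k-z)^2$. The locally Lipschitz function $W$ is thus eventually nonincreasing, and hence bounded. So there is a constant $B$ with $z\le y_k+B$ for all $k$. It follows that
\[
\varphi(x+B)=\sum_k\rho_{z_k}\{z>x+B\}\le\sum_k\rho_{z_k}\{y_k>x\}=\psi(x).
\]
For large $x$, this gives $0<\varphi((1+\eta)x)\le\psi(x)$, which contradicts~\eqref{eq:contra}.

Finally, let $P_u$ be regularly varying with index $-\gamma$. The first claim gives $\liminf P_p(x)/P_u(x)\le(1+\epsilon)^\gamma$, and we let $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{th:trace}}

Sharpness is shown in Examples~\ref{ex:burst} and~\ref{ex:periodic}. For the upper bound, let $a_1,a_2,\dots$ be the trace, and fix an order of the $n$ items.

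\smallskip
\noindent{\bf Step 1: Nested optimal caches.} Let the cache $O_h$ start with the first $h$ items. After request $t$, it keeps the $h$ items of $O_h\cup\{a_t\}$ that are needed again soonest, with ties broken by the fixed order. This is Belady's rule~\cite{belady} with the option of not storing $a_t$.

The usual exchange argument shows that the rule is optimal. A cache that holds $c$ in place of $b$ can imitate any schedule while differing from it in at most one item. It incurs an extra miss only when $b$ is requested, after which the two coincide. If $c$ is requested before $b$, then either they already coincide or the imitator saves a miss. Since extra content never hurts, $O_h$ has at most $A(h)$ misses.

As in~\cite{mattson}, the inclusion $O_h\subset O_{h+1}$ is preserved. Indeed, $O_{h+1}\cup\{a_t\}$ has at most one item more than $O_h\cup\{a_t\}$, and both caches use the same priorities.

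Let the \emph{rank} $R_t(b)$ be the least $h$ with $b\in O_h$ after request $t$. At each time the ranks form a permutation of $1,\dots,n$. The rank of an item cannot decrease unless that item is requested. Put $d_t=R_{t-1}(a_t)$. Let $D_t$ be the position of $a_t$, just before request $t$, in the move-to-front list started from the fixed order. Starting LRU empty adds at most $n$ misses at each size, so
\begin{equation}\label{eq:sums}
\sum_td_t^\beta\le S_\beta(A),\qquad S_\beta(L)\le\sum_tD_t^\beta+n^{1+\beta}.
\end{equation}

\smallskip
\noindent{\bf Step 2: An injection.} Let $\mathcal J=\{(t,j):d_t<j\le D_t\}$. We map each $(t,j)\in\mathcal J$ to a pair $(s,p)$ with
\begin{equation}\label{eq:inject}
1\le p\le d_t<j\le d_s.
\end{equation}
Let $t'$ be the time of the previous request for $a_t$, or $0$ if there is none. Take the first $D_t$ items of the list just before request $t$, and sort them by increasing rank $R_{t'}$. Let $b$ be the $j$th of them. Then
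\[
R_{t'}(b)\ge j>d_t\ge R_{t'}(a_t).
\]
So $b\ne a_t$, and $b$ was behind $a_t$ in the list after time $t'$. For $t'>0$ this is because $a_t$ was at the front, and for $t'=0$ it is because positions and ranks agreed. But $b$ is ahead of $a_t$ just before request $t$. Hence $b$ is requested in $(t',t)$.

Let $s$ be the first such request, and put $p=R_{s-1}(a_t)$. Monotonicity of the ranks gives $d_s\ge R_{t'}(b)\ge j$ and $p\le d_t$, which is~\eqref{eq:inject}. The map is injective. The pair $(s,p)$ determines the item $a_t$, then $t$ as its next request after $s$, and then $j$ from $b=a_s$.

\smallskip
\noindent{\bf Step 3: Summation.} For $\beta\ge1$, the injection gives
\[
\sum_t\big(D_t^\beta-d_t^\beta\big)\le\sum_{(t,j)\in\mathcal J}\beta j^{\beta-1}\le\sum_s\sum_{1\le p<d_s}\beta d_s^{\beta-1}\le\beta\sum_sd_s^\beta.
\]
For $\beta\le1$, it gives
\[
\sum_td_t^{\beta-1}(D_t-d_t)\le\sum_{(t,j)\in\mathcal J}d_t^{\beta-1}\le\sum_s\sum_{1\le p<d_s}p^{\beta-1}\le\frac1\beta\sum_sd_s^\beta,
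\]
and H\"older's inequality then yields
\[
\sum_tD_t^\beta\le\Big(\sum_td_t^{\beta-1}D_t\Big)^\beta\Big(\sum_td_t^\beta\Big)^{1-\beta}\le(1+1/\beta)^\beta\sum_td_t^\beta.
\]
In both cases $\sum_tD_t^\beta\le K_\beta\sum_td_t^\beta$, and~\eqref{eq:sums} completes the proof. \qed

\end{document}
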